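# The Message Size of Strategy-Proof Distributed Mechanisms for Unicast Rate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed mechanism, an agent's rate and tax depend only on the messages in her neighborhood. Short messages suffice to implement the optimal rates in Nash equilibrium, but agents who must learn that equilibrium may manipulate the learning. Vickrey–Clarke–Groves taxes remove this incentive, at the cost of one extra optimization problem per agent.

We determine how much communication exact incentives require. Consider $N$ agents with private concave, nondecreasing, 1-Lipschitz valuations who share $L$ links of capacity at most one. On every connected message-exchange network we construct a deterministic multi-round mechanism in which following the protocol is an exact ex post equilibrium. Its outcome is feasible, individually rational, free of subsidies, and within $\varepsilon$ of the optimal welfare. Each agent sends $\min\{N,1/\varepsilon\}\cdot\mathrm{poly}(L,\log(N/\varepsilon))$ bits.

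This is optimal in the worst case, up to the polynomial factor. On every message-exchange tree there is a routing with logarithmically many links for which any mechanism with these properties, even a randomized one, needs $\Omega(\min\{N,1/\varepsilon\})$ bits from some agent. Only communication is counted, and local computation is unrestricted.

## I. Introduction

Efficient sharing of a network is a network utility maximization (NUM) problem whose data, the agents' valuations, are private. A mechanism uses taxes to induce the agents to supply what is needed to solve it.

Heydaribeni and Anastasopoulos [1] study distributed mechanism design (DMD), in which allocations and taxes must be computed from the messages of neighbors. Their mechanisms are individually rational and weakly budget balanced, and their total message dimension is linear in the number $N$ of agents.

Those mechanisms are one-shot games, analyzed in Nash equilibrium. Agents who do not know each other's valuations must find the equilibrium by exchanging messages, and an agent who foresees where the exchange leads may profit by distorting it. The conclusion of [1] notes the lack of a convergent strategy-proof dynamic algorithm. It also asks how message size trades off against convergence.

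The standard way to make an algorithm strategy-proof is to charge Vickrey–Clarke–Groves (VCG) taxes. This means solving the problem again without each agent in turn. Every agent then sends order $N$ numbers, and the total returns to the order $N^2$ that [1] set out to avoid.

This paper studies the tradeoff for unicast rate allocation. Let $L$ be the number of links and $\varepsilon$ the additive welfare loss, with capacities and marginal valuations at most one. The contributions are as follows.

(a) On every connected message-exchange network there is a deterministic mechanism that is exactly strategy-proof in the ex post sense, individually rational and subsidy-free. It uses $\min\{N,1/\varepsilon\}\cdot\mathrm{poly}(L,\log(N/\varepsilon))$ bits per agent (Theorem 1). For fixed $L$ and $\varepsilon$ this is polylogarithmic in $N$.

(b) Repeating this mechanism gives a strategy-proof dynamic algorithm whose welfare converges to the optimum (Corollary 1).

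(c) On every tree, for a suitable routing, $\Omega(\min\{N,1/\varepsilon\})$ bits are necessary, even with randomization. Deterministic mechanisms that may pay subsidies but run no deficit need $\Omega(\min\{\sqrt N,1/\varepsilon\})$ bits (Theorem 2).

Obedient agents need only $\mathrm{poly}(L,\log(N/\varepsilon))$ bits. For $\varepsilon=1/N$, incentives therefore raise the message size exponentially.

The difficulty in (a) is that an agent's price must be exactly independent of her own valuation, while nearly all prices must be read from one common computation in which she takes part. We clear the market with a Gaussian price vector, whose covariance shows how coarsely each route price may be rounded. We then stagger the agents' rounding boundaries, so that at every valuation profile only a few agents can affect their own rounded price.

### A. Relevant Literature

Learning guarantees for Nash mechanisms are given in [2]–[4]. They assume that agents follow a learning rule from a specified class.

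Faithful distributed computation of VCG outcomes was developed by Parkes and Shneidman [5]. For continuous allocation, the closest work is that of Tanaka, Farokhi and Langbort [6]. Their dual decomposition scheme solves $N+1$ problems, uses a leader, and is incentive compatible asymptotically. Recent VCG-based schemes include [7], [8]. Jointly private optimization [9] gives approximate truthfulness from a single computation.

Nisan and Ronen [10] asked whether the $N$-fold overhead of VCG payments can be avoided. The communication cost of incentives is studied in [11], [12], and [12] exhibits a social choice function with a linear overhead. Lower bounds on link traffic for budget-balanced multicast cost sharing appear in [13]. Large random rebates can remove the overhead [14]. Theorem 2 applies to every approximately efficient allocation rule, and shows that randomization without subsidies does not help.

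Our construction borrows several ideas:

- Rounding a statistic so that no single bidder affects it is the consensus technique of Goldberg and Hartline [15], who use a random rounding.
- Our Gaussian prices are the variational Gaussian approximation of statistics [16], [17].
- Rounding to the first nearby point of a random order comes from [18], and counting the records of such an order from [19].

Section II gives the model and Section III the mechanism. Section IV contains an example. Section V proves the upper bound, Section VI proves the lower bound, and Section VII concludes. All lemmas are proved in the Appendix.

## II. Model

### A. Unicast Rate Allocation

There are $N\ge2$ agents and $L$ links, with public capacities $c^l\in(0,1]$. Agent $i$ has a public route with nonzero incidence vector $a_i\in\{0,1\}^L$. Her private valuation $v_i$ belongs to the set $\mathcal V$ of concave, nondecreasing, 1-Lipschitz functions on $\mathbb R_+$ with $v_i(0)=0$. Her payoff from rate $x_i$ and tax $t_i$ is $v_i(x_i)-t_i$. The centralized problem is

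$$\mathrm{OPT}=\max\Big\{\sum_i v_i(x_i):\ x\ge0,\ \sum_i x_ia_i\le c\Big\}.\tag{1}$$

### B. Dynamic Distributed Mechanisms

The agents are the nodes of a connected message-exchange network, which need not be related to the routes. In round $n=1,\dots,T$, agent $i$ broadcasts to her neighbors an element of a finite set $\mathcal M_i^n$ fixed in advance. As in [1], her allocation and tax are functions of her own and her neighbors' messages only. The **message size** is $\max_i\sum_n\log_2|\mathcal M_i^n|$.

The mechanism also recommends a strategy to each agent. It selects her next message from her valuation and the messages she has heard. We use the following properties, each required at every profile in $\mathcal V^N$.

- **Strategy-proof:** if the others follow their recommendations, no strategy gives an agent more than hers does. That is, the recommendations form an ex post equilibrium.
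- **$\varepsilon$-efficient:** recommended play gives a feasible allocation with welfare at least $\mathrm{OPT}-\varepsilon$.
- **Individually rational:** recommended play gives $t_i\le v_i(x_i)$ for all $i$.
- **Weakly budget balanced:** recommended play gives $\sum_it_i\ge0$.
- **Subsidy-free:** recommended play gives $t_i\ge0$ for all $i$.

A *randomized* mechanism may use a random seed that is independent of the valuations. Strategy-proofness and the welfare bound are then required only in expectation. The other properties are required for every seed.

## III. Distributed Mechanism

Fix $\varepsilon\in(0,1)$. Let $\Lambda=10\lceil C_0(L+\ln(N/\varepsilon))\rceil$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$, and $\mathrm{poly}(\Lambda)$ means $\Lambda^{O(1)}$. Put

$$\alpha=\frac{\varepsilon}{2L},\qquad \eta=\frac\alpha4,\qquad s=\frac1{\lceil\Lambda^{29}/\alpha\rceil},\qquad q=\Lambda^6s,$$

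$$u=s/N,\qquad \kappa=\Lambda^{-7},\qquad \zeta=2^{-\Lambda/10}.$$

Rates are sold in *units* of size $u$, grouped into *blocks* of size $s$. The numerical tolerance $\zeta$ satisfies $\zeta\le(\eta/(N\Lambda))^{10}$.

### A. Message Components

All communication consists of **sum queries**. In a sum query each agent contributes a fixed-point number, determined by her valuation and the earlier totals. Subtotals travel up a fixed spanning tree and the total travels back down. Each agent thus broadcasts two numbers, whatever her degree. Summing indicators over intervals of indices finds an agent with a given property, if there is one, in $O(\log N)$ queries.

A **sum protocol** is a sequence of sum queries, followed by one announcement from each agent to her neighbors. Her outcome is computed from the totals and her announcement. We pad the protocol to a fixed length and recommend arbitrary default messages at histories that recommended play cannot reach.

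Agent $i$ receives the computed outcome if, given her neighbors' messages, all her messages are those recommended for some valuation in $\mathcal V$. Otherwise she receives rate zero and pays zero. This test is local.

Sum queries suffice for convex minimization, by the following standard consequence of the ellipsoid method [20, Sec. 4.3].

**Fact 1.** Let $G\ge2$. Let $f$ be convex and $G$-Lipschitz on a known convex body in $\mathbb R^n$ that contains a ball of radius $1/G$ and lies in a ball of radius $G$. A deterministic method minimizes $f$ to within $1/G$ using $\mathrm{poly}(n,\log G)$ evaluations, each accurate to $\mathrm{poly}(n,\log G)$ binary places.

### B. Markets and Gaussian Prices

Let $\tilde c^l=(c^l-\alpha)^+$ and $\tilde v_i(x)=v_i(x)-\eta x^2/2$. The demand of agent $i$ at route price $\tau\in\mathbb R$ is

$$d_i(\tau)=\arg\max_{x\in[0,1]}\{\tilde v_i(x)-\tau^+x\}.$$

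An agent who uses a link with $c^l<\alpha$ is *excluded*. We set $d_i\equiv0$ for her, and she receives and pays nothing.

For each link $l$ we add a fictitious trader $j$, whose route $a_j$ is the $l$-th unit vector. Its demand is $-\eta\tau$ for $\tau\ge0$ and $-\tau/\eta$ for $\tau<0$. The word *trader* covers both agents and these link traders. Every demand is nonincreasing and $(1/\eta)$-Lipschitz.

The **full market** consists of all traders. For $x\in[-1,2]$, the **market $(i,x)$** is obtained by replacing $d_i$ with the constant $x$. It does not depend on $v_i$. Each market has the potential

$$\Phi(p)=\tilde c\cdot p-\sum_{\text{traders }j}\int_0^{a_j\cdot p}d_j(\tau)\,d\tau,\qquad p\in\mathbb R^L.$$

Its gradient is the excess supply, and almost everywhere

$$\eta I\preceq\nabla^2\Phi\preceq(2NL/\eta)I.\tag{2}$$

A **state** $z=(\bar p,\Sigma)$ is a nondegenerate Gaussian law for $p$, with mean $\bar p$ and covariance $\Sigma$. Under $z$, the route price $\tau_j=a_j\cdot p$ has mean $\mu_j(z)$ and standard deviation $\sigma_j(z)$. We compare states in the metric

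$$\operatorname{dist}(z,z')=\max_{\ell}\Big|\ln\frac{\mathbb E_z\,\ell(p)^2}{\mathbb E_{z'}\,\ell(p)^2}\Big|,$$

where $\ell$ ranges over the nonzero affine functions.

The **levels** are the numbers $r=(1+\Lambda^{-6})^{-n}$ for $n=0,1,\dots$, down to the first one below $q^2\eta/(8NL)$. There are $O(\Lambda^7)$ levels. The **clearing state** of a market at level $r$ is the minimizer of

$$F(z)=\frac1r\,\mathbb E_z\Phi-\frac12\ln\det\Sigma.\tag{3}$$

Lemma 3 below provides a finite set $Z$ of states and a sum protocol that returns an element of $Z$ within distance $\zeta$ of the clearing state. We call this element the **computed state**.

### C. Rounding

Fix an order on $Z$, chosen in Lemma 4. For $z\in Z$ and $\rho\ge0$, let $[z]_\rho$ be the first element of $Z$ at distance at most $\rho$ from $z$. An element is a *record* for $z$ if it is strictly closer to $z$ than all its predecessors. Let $D(z)$ be the set of distances from $z$ to its records.

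Different agents use different radii. For an agent $j$, let $w_j(z)$ be $\mathbb E_zd_j(\tau_j)+1/N$, rounded up to a multiple of $\zeta$. Define

$$\rho_i(z)=\kappa\Big(1+\min\Big\{1,\ \frac1{4L}\sum_{\text{agents }j<i}w_j(z)\Big\}\Big).\tag{4}$$

### D. Allocation and Tax Functions

For $x\in\{0,s,\dots,1-s\}$, define the **block price** $\theta_i(x)$ as follows. Go through the levels in decreasing order. At level $r$, take the computed state $\tilde z$ of the market $(i,x)$ and round it to $\hat z=[\tilde z]_{\rho_i(\tilde z)}$. Stop at the first level with

$$q\,\sigma_i(\hat z)\ge r,\tag{5}$$

and put $\theta_i(x)=\mu_i(\hat z)$. This number depends only on $v_{-i}$, and computing it takes $\mathrm{poly}(\Lambda)$ queries.

A non-excluded agent may buy any rate $y\in\{0,u,\dots,1\}$ at the tax

$$C_i(y)=\frac{\eta y^2}2+\int_0^y\max_{x\in\{0,s,\dots,1-s\},\ x\le y'}\theta_i(x)^+\,dy'.\tag{6}$$

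Her allocation $\hat x_i$ is the largest maximizer of $v_i-C_i$ on this grid, and her tax is $\hat t_i=C_i(\hat x_i)$. Since $C_i$ is convex, she finds $\hat x_i$ by buying units until one costs more than it is worth. She needs the price of a later block only after buying all earlier blocks.

### E. Protocol

Computing every $\theta_i(0)$ from its definition would involve $N$ markets. The protocol avoids this. Let $\tilde z_r$ be the computed state of the *full* market at level $r$. The **nominal price** of agent $i$ is obtained by applying the rule of Section III-D to the states $\tilde z_r$.

At a given level, let $\hat w_i$ be $w_i(\tilde z_r)$ rounded up to the form $2^k/N$, with $k$ an integer. Agent $i$ is **ambiguous** if at some level either

- $w_i(\tilde z_r)>s$, or
- $\rho_i(\tilde z_r)$ is within $\hat w_i/s$ of a number in $D(\tilde z_r)$.

The protocol has five steps.

1. Compute $\tilde z_r$ at every level.
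2. The radii $\rho_i(\tilde z_r)$ are nondecreasing in $i$. By binary search, locate in this sequence the numbers $\rho$ and $\rho\pm2^k/(Ns)$, for all $\rho\in D(\tilde z_r)$ and $0\le k\le\lceil\log_22N\rceil$. All nominal prices are now public, and each agent knows whether she is ambiguous.
3. List the ambiguous agents and compute their prices $\theta_i(0)$ from the definition. Every other agent uses her nominal price for her first block.
4. While some agent has bought all the blocks priced for her and has rate below one, find her and compute her next block price.
5. Each agent announces $\hat x_i$ to her neighbors.

## IV. A Concrete Example

This idealized calculation explains rule (5). It is not used in the proofs.

Suppose that there is one link and that total demand is linear in the price, with slope $-H$. The clearing state at level $r$ is centered at the market-clearing price and has variance $r/H$. Rule (5) stops at $r\approx q^2/H$, where $\sigma\approx q/H$.

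A price error of $\sigma$ changes total demand by $H\sigma\approx q$, so rounding at this scale is harmless. Removing an agent with a fixed demand $x$ moves the price by $x/H\approx(x/q)\sigma$. Thus a small agent moves the price by a small fraction of the rounding scale. Both conclusions hold for every $H$, which no fixed price grid can achieve.

With two separate links of very different slopes, the users of the two links stop at different levels. For overlapping routes, the covariance matrix makes the same adjustment in every direction of the price space.

## V. Mechanism Properties

**Theorem 1 (Upper Bound).** *For every connected message-exchange network, all routes and capacities as in Section II, and every $\varepsilon\in(0,1)$, there is a deterministic distributed mechanism that is strategy-proof, $\varepsilon$-efficient, individually rational and subsidy-free on $\mathcal V^N$. Its message size is at most*

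$$\min\{N,1/\varepsilon\}\cdot\mathrm{poly}\big(L,\log(N/\varepsilon)\big).$$

The proof uses seven lemmas. The first reduces arbitrary deviations, including false relaying, to choices from a menu.

**Lemma 1 (Menus).** *Suppose that at every profile a sum protocol uses at most $Q\ge1$ queries, with contributions and announcements of at most $b$ bits. Suppose also that it gives each agent $i$ a best outcome from a menu that contains $(0,0)$ and depends only on $v_{-i}$. Then the resulting distributed mechanism is strategy-proof and individually rational, with message size $O(Q(b+\log N))$.*

Let $p^*$ minimize the potential of the full market. Put $\tau_j^*=a_j\cdot p^*$ and $x_j^*=d_j(\tau_j^*)$. We compare the mechanism with this allocation.

**Lemma 2 (Reference Allocation).** *The agents' rates $x_i^*$ load each link $l$ by at most $\tilde c^l+\alpha/2$, and $\sum_iv_i(x_i^*)\ge\mathrm{OPT}-5\varepsilon/8$.*

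The next two lemmas supply the objects used in Section III.

**Lemma 3 (Clearing States).** *Every market has a unique clearing state $z=(\bar p,\Sigma)$ at every level $r$.*

*(a) It satisfies $\mathbb E_z\nabla\Phi=0$ and $\mathbb E_z\nabla^2\Phi=r\Sigma^{-1}$. Hence $\frac{r\eta}{2NL}I\preceq\Sigma\preceq\frac r\eta I$.*

*(b) There is a set $Z$, independent of the valuations, with $\log|Z|\le\mathrm{poly}(\Lambda)$, such that $\mathrm{poly}(\Lambda)$ sum queries of $\mathrm{poly}(\Lambda)$ bits find an element of $Z$ within distance $\zeta$ of $z$. In the market $(i,x)$, agent $i$ contributes zero to each query.*

*(c) In the full market, the nonnegative numbers*

$$e_j=\mathbb E_z\big[(x_j^*-d_j(\tau_j))(\tau_j-\tau_j^*)\big],\qquad h_j=\sigma_j(z)^2\,\mathbb E_z|d_j'(\tau_j)|$$

*satisfy $\sum_je_j=\sum_jh_j=rL$, with sums over all traders. In the market $(i,x)$,*

$$(x-x_i^*)(\tau_i^*-\mu_i(z))\le rL.\tag{7}$$

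**Lemma 4 (Rounding).** *The set $Z$ can be ordered so that $|D(z)|\le2\log_2(|Z|+1)$ for all $z\in Z$. Moreover, let $z,z'\in Z$ and $\rho,\rho'\ge0$. If $\operatorname{dist}(z,z')+|\rho-\rho'|\le t$ and $D(z)\cap[\rho-t,\rho+t]=\emptyset$, then $[z']_{\rho'}=[z]_\rho$.*

The main analytic step is that clearing states are stable, however elastic or inelastic the demands are. The **residual** of a state $z=(\bar p,\Sigma)$ in a market at level $r$ is

$$\operatorname{res}(z)=\frac1r\big|\Sigma^{1/2}\mathbb E_z\nabla\Phi\big|+\Big\|\frac1r\Sigma^{1/2}(\mathbb E_z\nabla^2\Phi)\Sigma^{1/2}-I\Big\|_F.$$

**Lemma 5 (Stability).**

*(a) If $\Sigma\preceq(2r/\eta)I$ and $\operatorname{res}(z)\le\Lambda^{-5}$, then $z$ is within distance $4\Lambda^2\operatorname{res}(z)$ of the clearing state.*

*(b) Fix $i$ and $r$. Let $\mu(x)$ and $\sigma(x)$ be the values of $\mu_i$ and $\sigma_i$ at the clearing state of the market $(i,x)$. Then $\mu$ is nondecreasing. If $x\in[0,1]$ and $s\sigma(x)/r\le\Lambda^{-5}$, then $|\mu(x\pm s)-\mu(x)|\ge s\sigma(x)^2/(4r)$.*

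*(c) Let $z_r$ be the clearing states of one market, and let $\operatorname{dist}(\hat z_r,z_r)\le3\kappa$ at every level. Rule (5), applied to the states $\hat z_r$, stops. At the stopping level $\sigma_i(z_r)\ge r/(2q)$. At that level and all earlier ones, $\sigma_i(z_r)\le2r/q$.*

Each agent faces prices from her own markets, rounded in her own way. Nevertheless, the total error of all $N$ agents is small.

**Lemma 6 (Accuracy).** *At every profile, $\sum_i|\hat x_i-x_i^*|\le\alpha/2$.*

The last lemma justifies Step 3 of the protocol.

**Lemma 7 (Few Ambiguous Agents).** *At every profile, at most $\mathrm{poly}(\Lambda)/\varepsilon$ agents are ambiguous. The nominal price of every other agent $i$ equals $\theta_i(0)$.*

**Proof of Theorem 1.** By Lemma 7, the protocol gives each non-excluded agent a best outcome from the menu (6). This menu contains $(0,0)$, has nonnegative taxes, and depends only on $v_{-i}$.

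Links with $c^l<\alpha$ carry nothing. By Lemmas 2 and 6, every other link carries at most $\tilde c^l+\alpha=c^l$. The welfare loss is at most $5\varepsilon/8+\alpha/2\le\varepsilon$.

Steps 1 and 2 use $\mathrm{poly}(\Lambda)$ queries, by Lemmas 3 and 4. Step 3 computes $\mathrm{poly}(\Lambda)/\varepsilon$ block prices, by Lemma 7. Step 4 computes at most $\sum_i\hat x_i/s\le L/s$ block prices. Lemma 1 now gives all the stated properties, with message size $\mathrm{poly}(\Lambda)/\varepsilon$.

For $N<1/\varepsilon$ we use a finite-precision form of VCG instead. Let $x^\circ$ maximize

$$\sum_j\tilde v_j(x_j)-2\sum_l\Big(\sum_jx_ja_j^l-\tilde c^l\Big)^+$$

over $[0,1]^N$, where $j$ ranges over the agents. The penalty exceeds every marginal valuation, so $x^\circ$ is feasible for $\tilde c$. Removing at most $\alpha$ of flow per link from a solution of (1) shows that the welfare of $x^\circ$ is at least $\mathrm{OPT}-L\alpha-L\eta/2$.

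Let $\Omega_i(y)$ be the maximum of this objective with $x_i=y$ fixed and the term $\tilde v_i$ omitted. The function $\Omega_i$ is concave and nonincreasing, and $x_i^\circ$ maximizes $\tilde v_i+\Omega_i$. By duality,

$$\Omega_i(y)=\min_{p\in[0,2]^L}\Big\{p\cdot(\tilde c-ya_i)+\sum_{j\ne i}\max_{x\in[0,1]}\big(\tilde v_j(x)-x\,a_j\cdot p\big)\Big\}.$$

By Fact 1, $\mathrm{poly}(\Lambda)$ queries to the other agents give a nonnegative approximation of $\Omega_i(0)-\Omega_i(y)$ with error at most $\eta u^2/4$. Take it to be zero at $y=0$. Offer each non-excluded agent every grid rate $y$ at this approximation plus $\eta y^2/2$.

This menu has nonnegative second differences, so the agent finds a best rate by binary search. Since $\tilde v_i+\Omega_i$ is $\eta$-strongly concave, that rate is within $2u$ of $x_i^\circ$. The total error is at most $2Nu\le\alpha/2$, so the mechanism is $\varepsilon$-efficient. Lemma 1 applies, with message size $N\,\mathrm{poly}(\Lambda)$. ∎

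**Corollary 1 (Convergence).** *Run the mechanism afresh in epochs $n=1,2,\dots$ with $\varepsilon=2^{-n}$. Let each agent maximize a sum of her epoch payoffs with summable nonnegative weights. Then recommended play is an ex post equilibrium. After $B\ge2$ bits per agent, the last completed epoch, if there is one, has welfare loss at most $\mathrm{poly}(L,\log N,\log B)/B$. If the valuations are strictly concave, the allocations converge to the solution of (1).*

**Proof.** Recommendations and outcomes in an epoch ignore all earlier epochs. A deviation therefore cannot raise the deviator's payoff in any epoch. The first $n$ epochs use $2^n\,\mathrm{poly}(L,\log N,n)$ bits per agent. The last claim follows from compactness and uniqueness of the optimum. ∎

## VI. A Matching Lower Bound

**Theorem 2 (Lower Bound).** *Let $\min\{N,1/\varepsilon\}$ exceed a suitable absolute constant, and let the message-exchange network be any tree. For each statement below there is a routing on $O(\log\min\{N,1/\varepsilon\})$ unit-capacity links such that the statement holds for all strategy-proof, $\varepsilon$-efficient, individually rational distributed mechanisms.*

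*(a) If the mechanism is subsidy-free, its message size is $\Omega(\min\{N,1/\varepsilon\})$, even if it is randomized.*

*(b) If it is deterministic and weakly budget balanced, its message size is $\Omega(\min\{\sqrt N,1/\varepsilon\})$.*

We build an instance in which the taxes on one side of the tree reveal $k$ bits held on the other side. Take

- $k=\lfloor\min\{N/10,\ 1/(1000\varepsilon)\}\rfloor$ and $K=1$ for (a);
- $k=\lfloor\min\{\sqrt N/60,\ 1/(1000\varepsilon)\}\rfloor$ and $K=600k$ for (b).

The tree has a node $o$ whose removal leaves components of at most $N/2$ nodes. Group the components into two sides $\mathcal A$ and $\mathcal B$, each with at least $N/5$ agents.

Let $n=\lceil8\ln k\rceil$. By Hoeffding's inequality, a fraction at most $e^{-n/8}\le1/k$ of $\{0,1\}^n$ is at Hamming distance less than $n/4$ from a given word. We can therefore choose words $\omega^1,\dots,\omega^k$ greedily at pairwise distance at least $n/4$. The links are the pairs $(l,b)\in\{1,\dots,n\}\times\{0,1\}$, and route $\omega$ consists of the links $(l,\omega_l)$.

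For each $j\le k$, place in $\mathcal A$ a set of $K$ *candidates* with route $\omega^j$ and one *partner* with the complementary route. Place in $\mathcal B$ one *rival* with route $\omega^j$. The remaining agents have arbitrary routes.

Let $f_\gamma(x)=\gamma\min\{x,1/k\}$. For each $j$, the partner and one *active* candidate have valuation $f_1$. Rival $j$ has valuation $f_{\beta_j/4}$, where $\beta_j\in\{0,1\}$. All other valuations are zero.

**Lemma 8 (Taxes Reveal Rivals).** *Fix such a profile and an index $j$. Let $T(\gamma)$ be the expected tax of the active candidate of $j$ when her valuation is changed to $f_\gamma$. If $\beta_j=0$, then $kT(1)\le0.08$. If $\beta_j=1$, then $kT(1)\ge0.18+kT(0)$.*

**Proof of Theorem 2.** Choose the bits and the active candidates independently and uniformly. Let $t_j$ be the tax of the active candidate of $j$.

In case (a), $T(0)\ge0$ and $kt_j\in[0,1]$. Guess $\beta_j=1$ with probability $kt_j$. By Lemma 8, the guess is correct with probability at least $0.55$.

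In case (b), the profile that defines $T(0)$ is the same whichever candidate of $j$ is active. At that profile the positive taxes sum to at most $3$, by individual rationality. By weak budget balance, so do the subsidies. Hence at most $60k=K/10$ candidates have $kT(0)<-0.05$. Guess $\beta_j=1$ exactly when $kt_j>0.1$. This guess is correct with probability at least $0.9$.

Let $\Pi$ be the sequence of messages of $o$, and let $\Xi$ consist of the seed and the choice of active candidates. All messages and taxes in $\mathcal A$ are determined by $(\Pi,\Xi)$. The bits $\beta_j$ are independent of each other and of $\Xi$. With $H_2$ the binary entropy, Fano's inequality gives

$$H(\Pi)\ge I(\beta;\Pi\mid\Xi)\ge\sum_jI(\beta_j;\Pi,\Xi)\ge k\,\big(1-H_2(0.45)\big).$$

The message size is at least $H(\Pi)$. ∎

The proof uses only five valuations, and its numerical inequalities have slack. It remains valid when each of them is replaced by a sufficiently close smooth, increasing, strictly concave function, as assumed in [1].

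## VII. Discussion and Conclusion

Up to a factor polynomial in $L$ and $\log(N/\varepsilon)$, the worst-case message size of strategy-proof, individually rational, subsidy-free unicast allocation is $\min\{N,1/\varepsilon\}$. When $N\ge\varepsilon^{-2}$, the same answer holds for deterministic mechanisms under weak budget balance.

For $\varepsilon\le1/N$, the $N$-fold overhead of VCG is therefore unavoidable without subsidies. For fixed accuracy, the overhead is only polylogarithmic in $N$. Obedient agents need just $\mathrm{poly}(\Lambda)$ bits in either regime, since they can minimize $\Phi$ by Fact 1 and take their demands.

The results have several limits:

- The polynomial factor has high degree, and we have not tried to reduce it.
- The order on $Z$ and the local consistency test are not claimed to be computationally efficient.
- Recommended play is an ex post equilibrium, but other equilibria are not ruled out.
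- Feasibility is guaranteed only when every agent behaves as some valuation would.

Computationally efficient versions, full implementation, and the multicast problem of [1] remain open.

## Appendix

### A. Estimates for Gaussian States

The *standard coordinates* of $z=(\bar p,\Sigma)$ are given by $p=\bar p+\Sigma^{1/2}y$. In these coordinates any state $z'$ is the law of $b+B\xi$, where $\xi$ is standard Gaussian and $B$ is symmetric positive definite. Put $f(y)=\Phi(\bar p+\Sigma^{1/2}y)/r$ and $H=\nabla^2f$. Up to an additive constant,

$$F(z')=\mathbb Ef(b+B\xi)-\ln\det B,$$

which is strictly convex in $(b,B)$. By Gaussian integration by parts, its gradient at $z=(0,I)$ is

$$\big(\mathbb E\nabla f(\xi),\ \mathbb EH(\xi)-I\big).\tag{8}$$

The second-moment matrices of $(1,y)$ under $z$ and $z'$ are $I$ and

$$\begin{pmatrix}1&b^\top\\ b&bb^\top+B^2\end{pmatrix}.$$

Thus $d=\operatorname{dist}(z,z')$ is the largest absolute logarithm of an eigenvalue of the latter matrix. Let $t=\max\{|b|,\|B-I\|\}$. Then $t\le1/20$ implies $d\le4t$, and $d\le1/10$ implies $t\le2d$. In particular, for $d\le1/10$,

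$$|\mu_i(z')-\mu_i(z)|\le2d\,\sigma_i(z),\qquad|\sigma_i(z')-\sigma_i(z)|\le2d\,\sigma_i(z).\tag{9}$$

Now let $d\le\Lambda^{-2}$. On the ball $|y|^2\le\Lambda$, the logarithm of the density ratio of $z'$ to $z$ is

$$-\ln\det B-\tfrac12|B^{-1}(y-b)|^2+\tfrac12|y|^2=O(\Lambda d).$$

Under either law, the complement of this ball has probability at most $\mathbb P(|\xi|^2>\Lambda/2)\le2^{L/2}e^{-\Lambda/8}\le\zeta$. Hence every function $0\le\psi\le1$ satisfies

$$|\mathbb E_{z'}\psi-\mathbb E_z\psi|\le O(\Lambda d)\,\mathbb E_z\psi+\zeta.\tag{10}$$

### B. Proof of Lemma 1

Let all agents except $i$ follow their recommendations. If $i$ fails the consistency test, she receives $(0,0)$. If she passes it with a valuation $v_i'$, induction on the rounds shows that all messages coincide with recommended play at $(v_i',v_{-i})$.

In both cases her outcome lies in the menu determined by $v_{-i}$. Recommended play gives her a best point of that menu, which is at least as good as $(0,0)$. Each query costs her two broadcasts of $O(b+\log N)$ bits. ∎

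### C. Proof of Lemma 2

At $p^*$ we have $\sum_jx_j^*a_j=\tilde c$, with the sum over all traders. A link trader therefore demands at most one, so $p^{*l}\ge-\eta$ for every $l$.

Suppose that $p^{*l}>2$. Then every route through $l$ costs more than $2-\eta L>1$, so no agent uses $l$. The link trader's demand is negative, which contradicts $\tilde c^l\ge0$. Thus $p^{*l}\le2$, and the agents' load is at most $\tilde c^l+2\eta=\tilde c^l+\alpha/2$.

Give each link trader the valuation $-\eta y^2/2$ for $y\ge0$ and $-y^2/(2\eta)$ for $y<0$. Give agent $i$ the valuation $\tilde v_i$ on $[0,d_i(0)]$. Each demand then maximizes valuation minus cost. Hence $x^*$ maximizes the total valuation subject to $\sum_jx_ja_j=\tilde c$.

Start from a solution of (1) and remove at most $\alpha$ of flow per link to make it feasible for $\tilde c$. Since $\sum_ix_i^2\le L$, the result has $\sum_i\tilde v_i(x_i)\ge\mathrm{OPT}-L\alpha-L\eta/2$. Truncating each $x_i$ at $d_i(0)$ does not lower $\tilde v_i$. Assigning the slack to the link traders costs at most $L\eta/2$.

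Link valuations are nonpositive and $v_i\ge\tilde v_i$. Therefore $\sum_iv_i(x_i^*)\ge\mathrm{OPT}-L\alpha-L\eta=\mathrm{OPT}-5\varepsilon/8$. ∎

### D. Proof of Lemma 3

(a) By (2), $F$ is $\eta$-strongly convex in $(\bar p,\Sigma^{1/2})$. It tends to infinity at infinity and at singular matrices. It therefore has a unique minimizer. Setting (8) to zero gives the two equations, and (2) gives the bounds on $\Sigma$.

(b) By (a), each link trader's expected demand is at most $N+3$ in absolute value. Its demand vanishes at zero and has slope between $-1/\eta$ and $-\eta$. Together with $\Sigma\preceq I/\eta$, this gives $|\bar p|\le\mathrm{poly}(N/\eta)$.

All clearing states thus lie in a known body $|\bar p|\le G$, $I/G\preceq\Sigma^{1/2}\preceq GI$, with $\log G=O(\Lambda)$. On this body $F$ is $2^{O(\Lambda)}$-Lipschitz.

Apart from public terms, $F$ is a sum of one-dimensional Gaussian integrals, one for each agent whose demand appears in the market. One sum query evaluates it to any prescribed precision. Fact 1 and strong convexity give the minimizer to Euclidean accuracy $2^{-C\Lambda}$, for any fixed $C$. Let $Z$ be a grid of comparable mesh in the body. For large $C$, the nearest grid point is within distance $\zeta$ of $z$.

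(c) By (a) and integration by parts, in every market

$$\mathbb E_z[\nabla\Phi\cdot(p-p^*)]=\operatorname{tr}(\Sigma\,\mathbb E_z\nabla^2\Phi)=rL.$$

Also $\nabla\Phi(p)=\sum_j(x_j^*-d_j(\tau_j))a_j$. In the full market the left side is $\sum_je_j$ and the trace is $\sum_jh_j$. Each $e_j$ is nonnegative because $d_j$ is nonincreasing.

In the market $(i,x)$, the term of agent $i$ on the left side is $(x_i^*-x)(\mu_i(z)-\tau_i^*)$. The other terms remain nonnegative, which gives (7). ∎

### E. Proof of Lemma 4

Order $Z$ uniformly at random. Fix $z$ and break ties between distances arbitrarily, which can only add records. The $k$-th element is then a record with probability $1/k$, independently over $k$.

The number $X$ of records satisfies $\mathbb E\,2^X=\prod_k(1+1/k)=|Z|+1$. Hence $X>2\log_2(|Z|+1)$ has probability at most $1/(|Z|+1)$. A union bound over $z$ gives the required order.

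For the second claim, let $y$ be the first element within distance $\rho+t$ of $z$. It is a record, so $\operatorname{dist}(y,z)<\rho-t$. Thus $y$ is within $\rho$ of $z$ and within $\rho'$ of $z'$. Every predecessor of $y$ is farther than $\rho+t$ from $z$, and hence farther than $\rho'$ from $z'$. Both roundings equal $y$. ∎

### F. Proof of Lemma 5

(a) Use the standard coordinates of $z$. By (2), $0\preceq H\preceq MI$ with $M=4NL/\eta^2$. The bound on the residual and the choice of $\zeta$ give

$$\mathbb E\big[H(\xi)\mathbf 1_{\{|\xi|^2\le\Lambda\}}\big]\succeq(1-\Lambda^{-5}-M\zeta)I\succeq I/2,\qquad\mathbb E\operatorname{tr}H(\xi)\le2L.$$

Fix a direction $(b,S)$ with $S$ symmetric and $|b|^2+\|S\|_F^2=1$. Let $g(t)=F(tb,I+tS)$. For $0\le t\le\Lambda^{-2}/4$,

$$g''(t)=A+\operatorname{tr}\big[((I+tS)^{-1}S)^2\big]\ge A+\tfrac12\|S\|_F^2.$$

Here $A=\mathbb E[(b+S\xi)^\top H(y)(b+S\xi)]\ge0$, with $y=tb+(I+tS)\xi$.

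On the ball $|y|^2\le\Lambda$, the density of $y$ is at least half the standard density, and $|\xi|^2\le2\Lambda$. On this ball

$$(b+S\xi)^\top H(b+S\xi)\ge\tfrac12b^\top Hb-2\Lambda\|S\|_F^2\operatorname{tr}H.$$

Restrict the nonnegative integrand of $A$ to the ball, replace the density by half the standard density, and then apply this inequality. We obtain $A\ge|b|^2/8-2L\Lambda\|S\|_F^2$. Therefore

$$g''(t)\ge\frac A{8L\Lambda}+\frac12\|S\|_F^2\ge\frac{|b|^2}{64L\Lambda}+\frac14\|S\|_F^2\ge\Lambda^{-2}.$$

By (8), $g'(0)\ge-\operatorname{res}(z)$. Since $\Lambda^2\operatorname{res}(z)<\Lambda^{-2}/4$ and $g$ is convex, $g'(t)>0$ for all $t>\Lambda^2\operatorname{res}(z)$. This holds in every direction, so the minimizer is within $\Lambda^2\operatorname{res}(z)$ of $(0,I)$. Appendix A converts this to the stated distance.

(b) Write $F_x$ for the objective of the market $(i,x)$ and $z_x$ for its minimizer. Then

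$$F_{x'}(z)=F_x(z)-(x'-x)\mu_i(z)/r.$$

Adding the optimality inequalities of $z_x$ and $z_{x'}$ gives $(x'-x)(\mu(x')-\mu(x))\ge0$.

Put $t=s\sigma(x)/(2r)$. In the standard coordinates of $z_x$, shift the mean by $t$ in the direction that raises $\mu_i$ fastest. The resulting state $z'$ has $\mu_i(z')=\mu(x)+t\sigma(x)$.

Along this shift the first derivative of $F_x$ starts at zero. The second derivative starts at one and stays below two, by (10) applied to the relevant quadratic form of $H/M$. Thus $F_x(z')\le F_x(z_x)+t^2$, and

$$F_x(z_x)-\frac{s\mu(x+s)}r\le F_{x+s}(z_{x+s})\le F_{x+s}(z')\le F_x(z_x)+t^2-\frac{s(\mu(x)+t\sigma(x))}r.$$

Rearranging gives $\mu(x+s)-\mu(x)\ge s\sigma(x)^2/(4r)$. The opposite shift treats $x-s$.

(c) The clearing state of one level has residual $\sqrt L\,\Lambda^{-6}\le\Lambda^{-5}$ at the next level. By (a), consecutive clearing states are within distance $4\Lambda^{-3}$.

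Lemma 3(a) gives $\sigma_i(z_1)\le\sqrt{L/\eta}\le1/(2q)$ at the first level and $\sigma_i(z_r)\ge2r/q$ at the last. By (9), the rule stops, and it does not stop at the first level.

Again by (9), rounding a state or passing to the next level changes $\sigma_i$ by a factor $1+O(\Lambda^{-3})$. The bounds follow because (5) holds at the stopping level and fails at all earlier levels. ∎

### G. Proof of Lemma 6

Put $\delta_i=|\hat x_i-x_i^*|-u$, and consider an agent with $\delta_i>0$.

*Step 1: a block responsible for the error.* Suppose first that $\hat x_i>x_i^*$. Let $x$ be the start of the block containing her last unit, and let $\theta=\theta_i(x)$. She bought that unit, so $d_i(\theta)\ge\hat x_i-u$. Hence

$$d_i(\theta)\ge x_i^*+\delta_i,\qquad\theta<\tau_i^*,\qquad x\ge x_i^*+\delta_i-s.\tag{11}$$

If $\hat x_i<x_i^*$, she refused the next unit. Its price in (6) is set by $\theta=\theta_i(x)$ for some block start $x\le\hat x_i$. Then $d_i(\theta)\le x_i^*-\delta_i$, $\theta>\tau_i^*$ and $x\le x_i^*-\delta_i+s$. This is the mirror image of (11). All the estimates below are symmetric, so we treat (11).

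Let $r$ be the stopping level of $\theta_i(x)$, and assign agent $i$ to that level. Use the notation $z_x,\mu,\sigma$ of Lemma 5(b) and its proof.

By Lemma 5(c), $r/(2q)\le\sigma(x)\le2r/q$. By (9), $|\theta-\mu(x)|\le6\kappa\sigma(x)$. By Lemma 5(b), $\mu(x)-\mu(x-s)\ge\Lambda^{-6}\sigma(x)/8$. Therefore

$$\mu(x-s)\le\theta-g,\qquad\text{where }g=\frac r{q\Lambda^7}.\tag{12}$$

*Step 2: a bound for each agent.* If $x-s\le x_i^*$, then (11) gives $\delta_i\le2s$. Otherwise, apply (7) to the market $(i,x-s)$. Since $\tau_i^*-\mu(x-s)\ge g$, we get $x-s-x_i^*\le rL/g$. In both cases

$$\delta_i\le2s+rL/g.\tag{13}$$

*Step 3: a summable bound for most agents.* Let $z$ be the clearing state of the full market at level $r$. Write $\mu_i=\mu_i(z)$ and $\sigma_i=\sigma_i(z)$, and take $e_i,h_i$ from Lemma 3(c). Call $i$ *influential* if $e_i+h_i>r\Lambda^{-6}$. At most $2L\Lambda^6$ agents are influential. Suppose that $i$ is not.

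We first show that $z$ is close to $z_{x_i^*}$. If $d_i(\mu_i)>x_i^*$, then $\tau_i^*>\mu_i$. On the event $\tau_i\le\mu_i-\sigma_i$, which has probability above $1/7$, the integrand of $e_i$ is at least $(d_i(\mu_i)-x_i^*)\sigma_i$. Together with the symmetric case, this gives

$$\sigma_i|d_i(\mu_i)-x_i^*|\le7e_i.$$

For $t\ge0$, the standard Gaussian tail beyond $t$ is at most twice the density at $t$. Integrating this against $|d_i'|$ on each side of $\mu_i$ gives

$$\sigma_i\,\mathbb E_z|d_i(\tau_i)-d_i(\mu_i)|\le2h_i.$$

The residual of $z$ in the market $(i,x_i^*)$ is therefore

$$\frac{\sigma_i|\mathbb E_zd_i-x_i^*|+h_i}r\le\frac{7e_i+3h_i}r\le\Lambda^{-5}.$$

By Lemma 5(a), $\operatorname{dist}(z,z_{x_i^*})\le4\Lambda^{-3}$.

We claim that $\mu_i-2\sigma_i\le\theta-g$. There are two cases.

- If $x-s\ge x_i^*$, then (9), monotonicity and (12) give $\mu_i-\sigma_i\le\mu(x_i^*)\le\mu(x-s)\le\theta-g$.
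- Otherwise $|x-x_i^*|\le s$, by (11). The residual of $z_x$ in the market $(i,x_i^*)$ is at most $s\sigma(x)/r\le\Lambda^{-5}$. Thus $\operatorname{dist}(z,z_x)\le8\Lambda^{-3}$. By (9), $|\theta-\mu_i|\le\sigma_i$ and $\sigma_i\ge r/(4q)\ge g$.

This proves the claim. Under $z$, the event $\tau_i\le\theta-g$ therefore has probability above $1/50$. On this event $d_i(\tau_i)-x_i^*\ge\delta_i$ and $\tau_i^*-\tau_i\ge g$, by (11). Hence

$$\delta_i\le50e_i/g.\tag{14}$$

*Step 4: summation.* We have $r/g=\Lambda^{13}s$. Use (13) for the influential agents and (14) for the others. The agents assigned to one level satisfy

$$\sum_i\delta_i\le2L\Lambda^6\big(2s+L\Lambda^{13}s\big)+50L\Lambda^{13}s=O(\Lambda^{21}s).$$

There are $O(\Lambda^7)$ levels. Thus $\sum_i|\hat x_i-x_i^*|\le Nu+O(\Lambda^{28}s)=O(\alpha/\Lambda)$, which is at most $\alpha/2$. ∎

### H. Proof of Lemma 7

Fix a level $r$. Let $z$ be the clearing state of the full market, and write $w_i=w_i(\tilde z_r)$.

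*Total weight.* The trader $j$ of link $l$ has $e_j\ge\eta\,\mathbb E_z(p^l-p^{*l})^2$, and $e_j\le rL\le L$. Since $|p^{*l}|\le2$ and $\eta L\le1/8$,

$$\eta\,\mathbb E_z|p^l|\le2\eta+\sqrt{\eta L}\le1.$$

Its expected demand is therefore at least $-1$. Because $\mathbb E_z\nabla\Phi=0$, the agents' expected load on each link is at most $2$. Thus $\sum_i\mathbb E_zd_i\le2L$, and (10) gives $\sum_iw_i\le4L$. In particular, the truncation in (4) is inactive at $\tilde z_r$.

*Counting.* At most $4L/s$ agents have $w_i>s$.

Fix a number $\rho\in D(\tilde z_r)$ and a value $\hat w=2^k/N$. Every agent with $\hat w_i=\hat w$ has $w_i\ge\hat w/2$. By (4), the radii of any two such agents differ by at least $\kappa\hat w/(8L)$. Hence at most $1+16L/(\kappa s)$ of them have a radius within $\hat w/s$ of $\rho$.

There are $\mathrm{poly}(\Lambda)$ choices of $(r,\rho,k)$. So at most $\mathrm{poly}(\Lambda)/s\le\mathrm{poly}(\Lambda)/\varepsilon$ agents are ambiguous.

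*Equality of the prices.* Let $i$ be unambiguous. Let $r$ be her nominal stopping level or an earlier one. By Lemma 5(c), $\sigma_i=\sigma_i(z)\le2r/q$.

Put $\xi=(\tau_i-\mu_i(z))/\sigma_i$. Integration by parts and $0\le d_i\le1$ give

$$h_i=\sigma_i\,|\mathbb E_z[d_i\,\xi]|\le\sigma_i\big(\sqrt\Lambda\,\mathbb E_zd_i+\sqrt\zeta\big).$$

By (10), $\mathbb E_zd_i\le2w_i$. Also $\sqrt\zeta\le1/N\le w_i\le s$. The residual of $z$ in the market $(i,0)$ is therefore

$$\frac{\sigma_i\mathbb E_zd_i+h_i}r\le\frac{\Lambda w_i}q=\Lambda^{-5}\frac{w_i}s\le\Lambda^{-5}.$$

Let $\tilde z'$ be the computed state of that market. Lemma 5(a) gives

$$\operatorname{dist}(\tilde z_r,\tilde z')\le4\Lambda^{-3}w_i/s+2\zeta\le d,\qquad\text{where }d=5\Lambda^{-3}w_i/s.$$

Applying (10) to each term of (4), and allowing for the rounding of the weights,

$$|\rho_i(\tilde z_r)-\rho_i(\tilde z')|\le\kappa\big(O(\Lambda d)+N\zeta\big)\le d.$$

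Since $2d\le\hat w_i/s$ and $i$ is unambiguous, Lemma 4 shows that the two rounded states coincide. This holds at every level up to and including the nominal stopping level. The two computations therefore stop at the same level and return the same price. ∎

### I. Proof of Lemma 8

Let $i$ be the active candidate of $j$. Let $Y(\gamma)$ be the expectation of $\min\{x_i,1/k\}$ when her valuation is $f_\gamma$.

Suppose that an allocation $x^\circ$ fills every link, and that at some nonnegative link prices it maximizes each agent's valuation minus cost. Let $\tau_i$ be the price of $i$'s route. By weak duality, every feasible $x$ has welfare loss at least

$$[v_i(x_i^\circ)-\tau_ix_i^\circ]-[v_i(x_i)-\tau_ix_i].\tag{15}$$

Giving $1/k$ to each partner and each active candidate fills every link. Call this the *base allocation*. We apply (15) three times.

- Let $\gamma=1$. Price every link at $1/(4n)$ and use the base allocation. This gives $Y(1)\ge1/k-4\varepsilon/3$.
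- Let $\gamma=1/16$ and $\beta_j=0$. Price the links of $\omega^j$ at zero and all other links at $1/n$. Every other rival faces a price of at least $1/4$, and no route costs more than one. The base allocation gives $Y(1/16)\ge1/k-16\varepsilon$.
- Let $\gamma=3/16$ and $\beta_j=1$. Price every link at $1/(4n)$, and transfer $i$'s rate in the base allocation to rival $j$. This gives $Y(3/16)\le16\varepsilon$.

Suppose that $\beta_j=0$. Type $1$ does not gain by imitating type $1/16$, and individual rationality gives $T(1/16)\le1/(16k)$. Thus

$$T(1)\le T(1/16)+Y(1)-Y(1/16)\le\frac1{16k}+16\varepsilon.$$

Suppose that $\beta_j=1$. Type $3/16$ does not gain by imitating type $1$, and type $0$ does not gain by imitating type $3/16$. Thus

$$T(1)\ge T(3/16)+\tfrac3{16}\big(Y(1)-Y(3/16)\big)\ge T(0)+\frac3{16k}-4\varepsilon.$$

Both claims follow from $k\varepsilon\le1/1000$. ∎
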